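# Identifiability of Partially Observed Gradient Diffusions with Analytic Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what can be learnt about an ergodic multivariate diffusion, with unit diffusion matrix and gradient drift, which is seen with error, through a non-invertible function, or through the arrival times of a Cox process. The dimension, the drift and the observation mechanism are all unknown. We assume real-analytic coefficients and two mild growth conditions, and we discard unobserved components that evolve independently of the rest. Within this class, and without any genericity or observability assumption, the law of the observations determines the dimension $d$. It determines the whole model up to a rigid motion if $d\le3$, or if an explicit rank is at least $d-1$. In every dimension it determines the minimal Markov factor of the signal, unless the model has a specific geometric degeneracy. An example with $d=4$ shows that this exception is real.

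## 1 Introduction

Fearnhead, Papaspiliopoulos and Roberts (2008) showed how to filter a hidden diffusion without discretising time. Their method covers three observation regimes. It requires a unit diffusion matrix and a gradient drift, and it takes the model as known. In applications such as single molecule experiments, however, the model is the main unknown. One records a scalar series or a stream of photons, and would like to know how many hidden coordinates produced it and in what potential they move. Before any algorithm is run, it has to be decided whether the data contain this information.

For finite hidden chains the question goes back to Blackwell and Koopmans (1957), and was resolved by Ito et al. (1992). The answer is discouraging, because continuous families of different kinetic schemes can give the same records (Kienker, 1989). Linear Gaussian systems also have families of minimal realisations (Lindquist and Picci, 1985). Deterministic analytic systems behave better. Their minimal realisations are unique (Sussmann, 1977), and there is a version for gradient systems (Cortés et al., 2005), but these theorems use the response of the system to all inputs.

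For nonlinear diffusions, the published results that we know of either keep the whole state in the observation or treat special models. Nickl (2024) observes the state itself at low frequency. Gassiat et al. (2020) allow unknown noise added to the full state. Hasan et al. (2022) identify a latent diffusion up to isometry when the observation map is injective. Browning et al. (2025) allow unobserved components, for linear systems and some two-dimensional parametric families.

Here we treat the model class of Fearnhead et al. (2008), with analytic coefficients, and allow the observation to lose any amount of information about the state. In particular, whole manifolds of starting points may be indistinguishable, as happens when the potential and the sensor share a continuous symmetry. Arguments based on genericity or observability do not reach such models.

Once independent unobserved components have been removed, we find the following.

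- The hidden dimension is always identified.
- Up to dimension three, the entire model is always identified, up to a rigid motion. The same holds in any dimension under a rank condition.
- Outside an explicit exceptional family, two models give the same observations only for the obvious reason, which is that both are lifts of one hidden Markov model.
- In dimension four this last statement can fail.

The proof rests on the function $\phi$ whose path integral defines the random weights of Fearnhead et al. (2008). It is the potential of a Schrödinger operator, and two models with the same observations have intertwined operators. Our main tool shows that the intertwiner must also respect the derivative of $\phi$ along every gradient that it respects. This forces a rigid geometry on the sets of indistinguishable states.

The main restriction is analyticity. Uniqueness is also relative to the stated class, and it fails in dimension two if either the gradient drift or the unit diffusion matrix is given up.

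Section 2 describes the models and Section 3 states the results. Section 4 introduces the main tool, and Section 5 gives the counterexamples. Section 6 is a discussion. The longer proofs are in the appendices.

## 2 Signal, observations and assumptions

The signal solves
$$dX_t=\nabla A(X_t)\,dt+dB_t,\qquad X_t\in\mathbb R^d .$$
Put $\psi=e^A$ and $\phi=(|\nabla A|^2+\Delta A)/2$, where $\Delta$ is the Laplacian. We assume throughout that

1. $A$ is real-analytic;
2. $\phi$ is bounded below;
3. $\int\psi^2=1$ and $\int\psi<\infty$.

The invariant law is $\mu(dx)=\psi^2dx$. The last condition holds if $\mu$ has a moment of order greater than $d$.

We use some standard facts (Reed and Simon, 1975, Theorem X.28; 1978, Section XIII.12). The operator $H=-\Delta/2+\phi$ is essentially self-adjoint on $C_c^\infty$. It is non-negative, and its kernel is spanned by $\psi$. In particular $\phi$ determines $A$. The signal does not explode, and its semigroup is
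$$P_tf(x)=\frac{e^{-tH}(\psi f)(x)}{\psi(x)}=\frac1{\psi(x)}\,\mathbb E\Big[e^{-\int_0^t\phi(x+B_s)ds}\,(\psi f)(x+B_t)\Big].\tag{1}$$

The observation regimes are as follows.

**(A) Observation with error.** The variables $Y_i\in\mathbb R^p$ are conditionally independent given the signal. The law of $Y_i$ depends on $X_{i\tau}$ through an unknown kernel, where $\tau>0$ is any fixed time step. Let $h_0=1,h_1,h_2,\dots$ list the real and imaginary parts of
$$x\mapsto\mathbb E[e^{\mathrm i\omega\cdot Y_0}\mid X_0=x],\qquad\omega\in\mathbb Q^p .$$
We assume that the $h_j$ are analytic and not all constant. This covers $Y_i=\zeta(X_{i\tau})+\varepsilon_i$, with $\zeta$ analytic and independent errors of any unknown law. It also covers binary or Poisson data with an analytic mean.

**(B) Partial information.** Here $Y_i=\zeta(X_{i\tau})$, with $\zeta$ unknown, analytic and non-constant. We regard this as a case of (A).

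**(C) Cox process.** We see the arrivals of a Poisson process of rate $\ell(\zeta(X_t))$. The function $\zeta$ is scalar and as in (B), and the link $\ell$ is known, continuous and injective. Define the $h_j$ as in (B). The law of a Cox process determines that of its intensity measure, and hence that of the continuous process $\zeta(X_t)$. So it determines the law of the data in (B).

A *model* $\mathsf M$ consists of $d$, $A$ and the observation mechanism. Models that we compare share the regime and $\tau$ or $\ell$, and primes refer to the second model. Two models are *equivalent* if their observations have the same law in stationarity. They are *congruent* if a rigid motion $\iota$, possibly a reflection, gives $A'\circ\iota=A$ and $h_j'\circ\iota=h_j$ for all $j$.

Suppose that $A(y,z)=A_1(y)+A_2(z)$ in some orthogonal coordinates, and that the $h_j$ depend only on $y$. Then $z$ is independent of the data and can be deleted. A model with no such component is *reduced*. Every model is the product of a reduced model and an independent unobserved diffusion, so it is enough to study reduced models.

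## 3 What the observations determine

### 3.1 Rank, leaves and the minimal factor

Write $\Gamma(f,g)=\nabla f\cdot\nabla g$. Let $\mathcal A$ be the smallest algebra of functions which contains the $h_j$ and is closed under
$$(f,g)\mapsto\Gamma(f,g),\qquad f\mapsto\Gamma(\phi,f).\tag{2}$$
Put $N_x=\{\nabla f(x):f\in\mathcal A\}$. The *rank* of the model is $r=\max_x\dim N_x$. By analyticity, the set $O$ where the maximum is attained is open and has full measure.

Near a point of $O$, choose $\rho=(\rho_1,\dots,\rho_r)$ in $\mathcal A$ with independent gradients. The level sets of such maps foliate $O$ by connected *leaves* of dimension $d-r$, with normal spaces $N_x$. An analytic function on $\mathbb R^d$ is *basic* if it is constant on leaves.

For $g\in\mathcal A$ and $w\perp N_x$, the vector $\nabla^2g(x)w$ depends on $g$ only through $v=\nabla g(x)$, since $g$ is locally a function of $\rho$. We call a model *exceptional* if $d\ge4$ and, for every $(x,v)$ in some non-empty open subset of $\{x\in O,\ v\in N_x\}$, there is $\kappa\ne0$ with
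$$\dim\{w\perp N_x:\ \nabla^2g(x)w=\kappa w\}=2.\tag{3}$$
Thus a leaf, pushed along its normals, loses exactly two dimensions at some moment. This requires $r\le d-2$.

Finally, list as $f_1,f_2,\dots$ all expressions formed from the $h_j$ by taking products and applying $P_t$ for rational $t$. Use the same order for every model, and put $\pi=(f_1,f_2,\dots)$. By a monotone class argument and continuity in $t$, the $\sigma$-field of $\pi$ is the smallest one which makes the $h_j$ measurable and is preserved by the semigroup. So $\pi(X_t)$ is a Markov process, which we call the *minimal factor*. Its stationary law is determined by the numbers $\mu(f_n)$. Two models *have the same minimal factor* if these laws agree, and such models are clearly equivalent.

### 3.2 Main results

The following theorem is proved in Appendix F.

**Theorem 1.** *Let $\mathsf M$ and $\mathsf M'$ be equivalent reduced models satisfying the assumptions of Section 2.*

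*(a) They have the same dimension $d$ and the same rank $r$.*

*(b) If $d\le3$, or if $r\ge d-1$, they are congruent.*

*(c) If $\mathsf M$ is not exceptional, they have the same minimal factor.*

The extra conditions in (b) and (c) need only be checked for the true model. The next result, proved in Appendices C to E, explains the meaning of the rank.

**Theorem 2.** *In a reduced model, $\phi$ and $A$ are basic, and $P_t$ preserves the bounded basic functions. Hence starting points on the same leaf give the same law of the observations. There is also a point $o$ such that $|x-o|^2$ is basic, so the leaves lie on concentric spheres.*

It follows that $r=d$ whenever the starting points in some open set give pairwise different laws.

There is also a simple sufficient condition. Suppose that the gradients of the functions $(\nabla A\cdot\nabla)^nh_j$ span $\mathbb R^d$ at one point. Then the model is reduced, these functions are basic, and so $r=d$. This is the condition of Hermann and Krener (1977) for the noiseless gradient flow. In (B), in (C) and with additive errors, $\zeta$ can replace the $h_j$.

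**Example 1: one end of a chain.** Let $A(x)=\sum_{i<d}a_i(x_i,x_{i+1})$ satisfy our assumptions, with no mixed derivative $\partial_i\partial_{i+1}a_i$ identically zero. Observe $x_1$ with additive error. For $n<d$, the function $(\nabla A\cdot\nabla)^nx_1$ depends only on $x_1,\dots,x_{n+1}$, and its derivative in $x_{n+1}$ is $\prod_{i\le n}\partial_i\partial_{i+1}a_i$. Hence $r=d$. The record of one end determines the length of the chain and, up to a rigid motion, its potential.

**Example 2: radial blocks.** Split $x$ into $q$ blocks of dimensions $n_1,\dots,n_q$. Suppose that $A$ and the $h_j$ depend only on the norms of the blocks, and that $r=q$. The leaves are products of spheres, and the multiplicities in (3) are generically $n_i-1$. The model is exceptional exactly when $q\ge2$ and some $n_i=3$.

### 3.3 Filtering with an unknown model

**Corollary.** *In regime (A) or (B), let a standard Borel space $\Theta$ measurably parametrise pairwise non-congruent reduced models, each with $d\le3$ or $r\ge d-1$. Draw $\theta$ from any prior and start the signal in stationarity. Then, for bounded measurable $F$,*
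$$\mathbb E\,\Big|\,\mathbb E[F(\theta,X_{n\tau})\mid Y_{0:n}]-\mathbb E[F(\theta,X_{n\tau})\mid\theta,Y_{0:n}]\,\Big|\to0 .$$

So the Bayesian filter merges, in prior mean, with the filter that knows the model.

*Proof.* We use the argument of Doob (1949). Shift time so that the data are $Y_{-n:0}$. By the ergodic theorem, the law of the observations given $\theta$ is a measurable function of $Y_{-\infty:0}$. By Theorem 1 the map from $\theta$ to this law is injective, so its inverse is Borel. Hence $\theta$ is almost surely a function of $Y_{-\infty:0}$, and the two bounded martingales have the same limit. ∎

## 4 Linked operators

Let $\mathsf M$ and $\mathsf M'$ be equivalent. We first build an intertwiner, by the usual uniqueness argument for cyclic representations.

Put $S=e^{-\tau H}$. Let $\mathcal H\subset L^2(\mathbb R^d)$ be the closed span of the vectors
$$Sh_{j_1}Sh_{j_2}\cdots Sh_{j_n}\psi,\qquad n\ge0.\tag{4}$$
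By (1), and since $S^2=Sh_0S$, the inner product of two such vectors has the form $\mathbb E\prod_ih_{k_i}(X_{i\tau})$. This is determined by the law of the data. Sending each vector (4) to its primed version therefore defines an isometry of $\mathcal H$ onto $\mathcal H'$. Extend it by zero on $\mathcal H^\perp$, and call it $T$.

The space $\mathcal H$ is invariant under $S$ and $Sh_j$. Since $S$ is self-adjoint and injective, $\mathcal H$ is invariant under $h_j$, and $\mathcal H^\perp$ is invariant under both $S$ and $h_j$. From $TS=S'T$ and $TSh_j=S'h_j'T$ we obtain
$$Th_j=h_j'T,\qquad Te^{-tH}=e^{-tH'}T\ \ (t\ge0),\qquad T\psi=\psi',\qquad T^*\psi'=\psi .\tag{5}$$

Let $K$ be the distribution kernel of $T$, so that $K(u\otimes u')=\langle Tu,u'\rangle$. A pair $(D,D')$ of differential operators with smooth coefficients is *linked* if $TDu=D'Tu$ as distributions for all $u\in C_c^\infty$. Equivalently,
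$$(D^\dagger_x-D'_{x'})K=0,$$
where $\dagger$ is the formal adjoint. Linked pairs form an algebra. By (5), it contains $(H,H')$ and the pairs $(h_j,h_j')$.

**Lemma 1.** *A linked pair $(f,f')$ of smooth functions satisfies $f(x)=f'(x')$ on $\operatorname{supp}K$. Conversely, suppose this equality holds on $\operatorname{supp}K\cap(G\times G')$, where $G,G'$ are open sets of full measure. Then $TF(f)=F(f')T$ for all bounded Borel $F$, and the pair is linked.*

*Proof.* The first claim follows from $(f-f')K=0$. For the converse, density of test functions gives $1_{\{f'\in I'\}}T1_{\{f\in I\}}=0$ for disjoint open sets $I,I'\subset\mathbb R$. This extends to disjoint compact sets, and by inner regularity to disjoint Borel sets. Hence $T1_{\{f\in I\}}=1_{\{f'\in I\}}T$, and the rest follows by approximation. ∎

Our main tool is proved in Appendix B.

**Theorem 3.** *If $(f,f')$ and $(g,g')$ are linked pairs of analytic functions, then so are*
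$$\big(\Gamma(f,g),\Gamma(f',g')\big)\qquad\text{and}\qquad\big(\Gamma(\phi,g),\Gamma(\phi',g')\big).$$

The first pair comes from the familiar double commutator. The second uses flatness and analyticity in an essential way. When $H$ is transported along the lines $x+t\nabla g(x)$, its Laplacian part becomes a rational function of $t$, bounded at infinity and with only real poles. The potential part has no real poles, and this separates the two.

## 5 Models that cannot be told apart

### 5.1 A four-dimensional example

Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^3$. Let $dX_t=-X_t\,dt+dB_t$ be stationary, and put
$$p(x)=x_1^4-6x_1^2|\bar x|^2+|\bar x|^4=\operatorname{Re}(x_1+\mathrm i|\bar x|)^4 .$$

**Theorem 4.** *The processes $p(X_t)$ and $-p(X_t)$ have the same law. In regimes (B) and (C), the models with $\zeta=p$ and $\zeta=-p$ are reduced and equivalent. They have different minimal factors, and so are not congruent.*

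*Proof.* The gradients of $p$ span $\mathbb R^4$, so both models are reduced.

Send a function $u(x_1,|\bar x|)$ to the function $\sqrt{2\pi}\,s\,u(x_1,|s|)$ of $z=(x_1,s)\in\mathbb R^2$. This is an isometry onto the square-integrable functions that are odd in $s$. It carries $H$ to $H_2=-\Delta/2+|z|^2/2-2$, and $p$ to $\tilde p=\operatorname{Re}(x_1+\mathrm is)^4$. It carries $\psi$ to $\psi_a=c\,(a\cdot z)e^{-|z|^2/2}$, with $a=(0,1)$. Hence, for bounded $F_i$ and $t_1<\dots<t_n$,
$$\mathbb E\prod_iF_i(p(X_{t_i}))=\big\langle\psi_a,\ F_1(\tilde p)\,e^{-(t_2-t_1)H_2}\cdots F_n(\tilde p)\,\psi_a\big\rangle .$$
The right side is a quadratic form in $a\in\mathbb R^2$. It is invariant under quarter turns, because $\tilde p$ and $H_2$ are, so it is a multiple of $|a|^2$. A rotation by $\pi/4$ preserves $|a|$ and changes the sign of $\tilde p$. This proves the equality in law.

If the minimal factors agreed, $P_tp(X_0)$ and $-P_tp(X_0)$ would have the same law. But
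$$e^{2t}P_tp\to\tfrac14\Delta p=2(|\bar x|^2-3x_1^2)\qquad(t\to\infty),$$
and the limit has a non-zero third moment under $\mu$. ∎

The argument is of the transplantation type used for isospectral domains (Bérard, 1992).

### 5.2 Other limits of Theorem 1

*Part (c) cannot be strengthened to congruence.* We use the Clifford systems of Ferus et al. (1981); see also Radeschi (2014). On $\mathbb R^{24}$ there are two systems of symmetric matrices $C_0,\dots,C_4$ with $C_iC_j+C_jC_i=2\delta_{ij}I$, for which $\operatorname{tr}(C_0\cdots C_4)$ is $24$ and $8$ respectively. Take the drift $-x$ and observe
$$\zeta=(|x|^2,x^\top C_0x,\dots,x^\top C_4x).$$
The generator acts on polynomials in $\zeta$ in the same way for both systems, without raising the degree. So $\zeta(X_t)$ is the same Markov process, while the traces rule out congruence. Neither model is exceptional. Indeed $r\le6$, and the Hessian of a linear combination of the components of $\zeta$ has eigenspaces of dimension at least $12$.

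*The gradient condition is needed.* Take a stable linear drift $-Cx$ on $\mathbb R^2$. The spectral density of the first coordinate depends only on $\operatorname{tr}C$, $\det C$ and $C_{12}^2+C_{22}^2$ (compare Browning et al., 2025). These do not determine $C_{22}$, which is invariant under congruence.

*Reversibility alone is not enough.* Let $b(y)=2+\sin y$. The Fourier transform in $z$ intertwines
$$\tfrac12\{-\partial_y^2+y^2-\partial_z^2+b(y)z^2\}\qquad\text{and}\qquad\tfrac12\{-\partial_y^2+y^2-b(y)\partial_z^2+z^2\},$$
and commutes with functions of $y$. The ground state transforms of these operators are therefore reversible diffusions whose first coordinates have the same law. The first belongs to our class. No change of variables gives the second a unit diffusion matrix, because the metric $dy^2+dz^2/b(y)$ is not flat.

## 6 Discussion

A unit diffusion matrix and a gradient drift were imposed in exact filtering for computational reasons. Theorem 1 and Section 5 show that they also have statistical content. For analytic models they make the hidden dynamics identifiable, to the extent stated in Theorem 1, and neither does so alone. Since the observation mechanism is unknown, the results also apply to diffusions which an unknown analytic change of variables brings into our class.

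Several questions remain. Being exceptional is necessary for the failure of Theorem 1(c), but we have not determined which exceptional models actually fail. We do not know whether analyticity can be replaced by smoothness. Null-recurrent signals, such as the sine diffusion on the line, are not covered. The corollary gives no rate of convergence.

## Appendix A: Transport along straight lines

For an analytic function $g$ put
$$\Phi_t(x)=x+t\nabla g(x),\qquad M=\nabla^2g,\qquad J_t=\det(I+tM).$$
Near any point, and for small $t$, the relation $g_t\circ\Phi_t=g+\frac t2|\nabla g|^2$ defines a jointly analytic function $g_t$. Differentiation gives
$$\nabla g_t\circ\Phi_t=\nabla g,\qquad\partial_tg_t=-\tfrac12\Gamma(g_t,g_t),\qquad\partial_t\log J_t=(\Delta g_t)\circ\Phi_t .\tag{6}$$
For a time-dependent function $f_t$ we then have
$$\partial_t(f_t\circ\Phi_t)=\{\partial_tf_t+\Gamma(g_t,f_t)\}\circ\Phi_t .$$
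Repeated use of these identities gives the following.

**Lemma 2.** *The Taylor coefficients at $t=0$ of $g_t$ and $f\circ\Phi_t$ are obtained from $f$ and $g$ by linear combinations and $\Gamma$. Those of $\phi\circ\Phi_t-\phi$ are obtained from $g$ by linear combinations and the operations (2). The formulae do not depend on the model or its dimension.*

For analytic $f$, the map $t\mapsto f(\Phi_tx)$ is analytic on all of $\mathbb R$, so these coefficients determine it.

## Appendix B: Proof of Theorem 3

Put $D_g=gH-Hg=\nabla g\cdot\nabla+\frac12\Delta g$. The pair $(D_g,D_{g'})$ is linked, and $D_gf-fD_g$ is multiplication by $\Gamma(f,g)$. This gives the first claim.

For the second, define $U_tu=J_t^{1/2}\,u\circ\Phi_t$. By (6), $\partial_tU_t=U_tD_{g_t}$. By Lemma 2, the Taylor coefficients of $(g_t,g_t')$ are linked. By induction, those of $(U_t,U_t')$ are linked differential operators.

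The chain rule gives $U_tH=H_tU_t$, where
$$H_t=-\tfrac12\Lambda_t+\phi\circ\Phi_t,\qquad\Lambda_t=\sum_iL_i^2,\qquad L=(I+tM)^{-1}\big(\nabla-\tfrac12\nabla\log J_t\big).$$
Since $U_0=I$, another induction shows that the Taylor coefficients of $(H_t,H_t')$ are linked. As formal power series in $t$, therefore,
$$\delta_tK=\tfrac12(\Lambda_t^\dagger-\Lambda_t')K,\qquad\text{where }\ \delta_t(x,x')=\phi(\Phi_tx)-\phi'(\Phi_t'x').\tag{7}$$

Let $k$ be the largest rank of $M$. It is attained on an open set $G$ of full measure. Every minor of $I+tM$ has degree at most $k$ in $t$. On $G$ the polynomial $J_t$ has degree exactly $k$ and only real roots, because $M$ is symmetric.

Consider the functions $q/J_t^n$, $n\ge0$, where $q$ is a polynomial in $t$ of degree at most $nk$ with coefficients analytic in $x$. They form a ring which is closed under differentiation in $x$. It contains the entries of $(I+tM)^{-1}$ and of $\nabla\log J_t$, and hence the coefficients of $\Lambda_t$ and $\Lambda_t^\dagger$. The same holds in the primed model.

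Take $n$ large, and put $\omega_t=\{J_t(x)J_t'(x')\}^n$ and $\nu=n(k+k')$. After multiplication by $\omega_t$, the right side of (7) is a polynomial in $t$ of degree at most $\nu$. So the Taylor coefficients of $\omega_t\delta_t$ of order above $\nu$ annihilate $K$, and vanish on its support.

Fix $(x,x')\in\operatorname{supp}K\cap(G\times G')$. The function $t\mapsto\omega_t\delta_t$ is analytic on $\mathbb R$, so it is a polynomial of degree at most $\nu$. It vanishes at the $\nu$ real roots of $\omega_t$, counted with multiplicity. Hence it is a constant multiple of $\omega_t$, and $\delta_t$ is constant in $t$. Its derivative at zero gives $\Gamma(\phi,g)(x)=\Gamma(\phi',g')(x')$, and Lemma 1 completes the proof. ∎

## Appendix C: The geometry of the leaves

An analytic $f$ is basic if and only if $df\wedge d\rho_1\wedge\dots\wedge d\rho_r=0$ for all $\rho_i\in\mathcal A$. It is therefore enough to check the property on one open set.

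Basic functions are locally functions of $\rho$, so they are closed under $\Gamma$. By Lemma 2 and analyticity in $t$, if $f$ and $g$ are basic then so is $f\circ\Phi_t$ for every real $t$.

Part (ii) below adapts the focal point argument for Riemannian foliations of spheres (Alexandrino and Radeschi, 2015; Mendes and Radeschi, 2020).

**Lemma 3.** *(i) Let $x\in O$ and $v\in N_x$. Then $x+tv\in O$ for all $t$ outside a discrete set, and $v\in N_{x+tv}$ whenever $x+tv\in O$.*

*(ii) If $g$ is basic, the eigenvalues of $\nabla^2g$ are constant on leaves. In particular $\Delta g$ is basic.*

*Proof.* (i) The Gram determinant $\gamma=\det[\Gamma(\rho_i,\rho_j)]$ is analytic along the line, which gives the first claim. Write $v=\nabla g(x)$ with $g\in\mathcal A$. For small $t$, (6) and Lemma 2 give $v=\nabla g_t(x+tv)\in N_{x+tv}$. So for any $\rho_1,\dots,\rho_r\in\mathcal A$, the product $v\wedge\nabla\rho_1\wedge\dots\wedge\nabla\rho_r$ vanishes at $x+tv$ for small $t$, and hence for all $t$.

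(ii) Work on a connected piece $\Sigma$ of a leaf on which $\gamma\ne0$. The function
$$\eta(t)=(\gamma\circ\Phi_t)\,\det[\Gamma(\rho_i\circ\Phi_t,\rho_j)]$$
is basic, so it does not depend on $x\in\Sigma$. It is analytic in $t$, and $\eta(0)>0$. We show that $I+tM(x)$ is invertible whenever $\eta(t)\ne0$.

Suppose that $(I+tM(x))w=0$. Then $w$ is orthogonal to the gradients of the $\rho_i\circ\Phi_t$. These span $N_x$, so $w$ is tangent to $\Sigma$. By (i), on $\Sigma$ we can write
$$\nabla g(x)=\sum_ic_i\nabla\rho_i(\Phi_tx).$$
The $c_i$ solve the linear system $\sum_ic_i\,\Gamma(\rho_i,\rho_j)\circ\Phi_t=\partial_t(\rho_j\circ\Phi_t)$. Its coefficients are basic, so the $c_i$ are constant on $\Sigma$. Differentiating the display along $w$ gives
$$Mw=\sum_ic_i\nabla^2\rho_i(\Phi_tx)(I+tM)w=0,$$
and so $w=0$.

Every non-zero eigenvalue of $M$ on $\Sigma$ thus lies in the countable set $\{-1/t:\eta(t)=0\}$. The ordered eigenvalues are continuous, so they are constant. ∎

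## Appendix D: In a reduced model $\phi$ is basic

The argument borrows ideas from the dual foliation theorem of Wilking (2007) and the cylinder theorem of Hartman and Nirenberg (1959).

**Step 1: a decomposition of $\phi$.** Write $x\sim y$ if all functions of $\mathcal A$ agree at $x$ and $y$. Put
$$\underline\phi(x)=\inf_{y\sim x}\phi(y),\qquad u=\phi-\underline\phi .$$
These are finite because $\phi$ is bounded below.

Let $g\in\mathcal A$ and $x\sim y$. Lemma 2 gives $\Phi_tx\sim\Phi_ty$ and $\phi(\Phi_tx)-\phi(\Phi_ty)=\phi(x)-\phi(y)$. Hence $u(\Phi_tx)\ge u(x)$. By Lemma 3(i) a move between points of $O$ can be reversed, so
$$u(x+v)=u(x)\qquad\text{if }x,\ x+v\in O\text{ and }v\in N_x.\tag{8}$$

Let $x_0\in O$. The local leaf through a nearby point $x$ meets $x_0+N_{x_0}$ at a point $\sigma(x)$ which is analytic in $x$. By (8), $\underline\phi(x)=\phi(\sigma(x))-u(x_0)$. So $\underline\phi$ and $u$ are analytic on $O$. Moreover $\nabla\underline\phi\in N_x$, and $\nabla u\perp N_x$ by (8). In particular $|\nabla u|\le|\nabla\phi|$ on $O$.

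**Step 2: the Hessians annihilate $\nabla u$.** For $g\in\mathcal A$ and $x,\Phi_tx\in O$, differentiating (8) gives
$$(I+tM(x))\nabla u(\Phi_tx)=\nabla u(x).$$
Pair this with an eigenvector of $M(x)$ whose eigenvalue $\kappa$ is non-zero, and let $t\to-1/\kappa$. Since $\nabla u(\Phi_tx)$ stays bounded, the eigenvector is orthogonal to $\nabla u(x)$. Thus
$$\nabla u(x)\in E_x:=\bigcap_{g\in\mathcal A}\ker\nabla^2g(x).$$

Choose a ball $O_1\subset O$ on which $\dim E_x$ is minimal, so that $E$ is a smooth distribution there. Let $w_1,w_2$ be sections of $E$. Differentiate $\nabla^2g\,w_1=0$ in any direction and pair with $w_2$, to get $\nabla^3g(\cdot,w_1,w_2)=0$. Differentiating along $w_2$ then gives $\nabla^2g\,\partial_{w_2}w_1=0$. So $E$ is integrable, and its integral manifolds are open pieces of affine subspaces.

Applying the definition of $E_x$ to $g$ and $g^2$ shows that $E_x\perp N_x$. Hence every $f\in\mathcal A$ satisfies
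$$f(x+s\nabla u(x))=f(x),\qquad x\in O_1,\tag{9}$$
for small $s$, and by analyticity for all $s\in\mathbb R$.

**Step 3: property (9) passes to derivatives.** Let $f$ be any analytic function on $\mathbb R^d$ satisfying (9), and put $C=\nabla^2u(x)$. Differentiation gives
$$(I+sC)\nabla f(x+s\nabla u(x))=\nabla f(x).$$
As in Step 2, this implies $C\nabla f(x)=0$. So $\nabla f(x+s\nabla u(x))=\nabla f(x)$ whenever $I+sC$ is invertible, and by continuity for all $s$. Thus each $\partial_if$ satisfies (9), and so do all higher derivatives.

Fix $x\in O_1$ and $f\in\mathcal A$, and put $w=\nabla u(x)$. We have shown that $\partial_wf$ and all its derivatives vanish at $x$. Hence $\partial_wf\equiv0$.

**Step 4: splitting.** Let $V$ be the span of all the spaces $N_y$, $y\in\mathbb R^d$. On $O_1$ we have $\nabla\underline\phi\in V$ and, by Step 3, $\nabla u\in V^\perp$. The mixed second derivatives of $\phi$ between $V$ and $V^\perp$ vanish on $O_1$, and hence everywhere. So $\phi=\phi_1(y)+\phi_2(z)$ for $(y,z)\in V\times V^\perp$, with both terms bounded below.

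Normalise the two corresponding Schrödinger operators so that their spectra start at zero. Then $\ker H=\ker H_1\otimes\ker H_2$, which gives $A=A_1(y)+A_2(z)$. The $h_j$ depend only on $y$. Since the model is reduced, $V=\mathbb R^d$. Therefore $\nabla u=0$ on $O_1$, and $\phi$ is basic. ∎

## Appendix E: Completion of the proof of Theorem 2

**Lemma 4.** *Take two models of dimension $d$ and a non-empty set $Z\subset\mathbb R^d\times\mathbb R^d$. Let $\mathcal E$ consist of the pairs of analytic functions with $f(x)=f'(x')$ on $Z$. Suppose that $\mathcal E$ is closed under $\Delta$ and contains $(\phi,\phi')$.*

*(i) For $(f,f')\in\mathcal E$, $(x,x')\in Z$ and continuous $F$, the means of $F(f)$ and $F(f')$ over spheres of equal radius about $x$ and $x'$ agree.*

*(ii) For some $c>0$, $(\psi,c\psi')\in\mathcal E$.*

*(iii) If $(f,f')\in\mathcal E$ is bounded, then $(P_tf,P_t'f')\in\mathcal E$ and $\mu(f)=\mu'(f')$.*

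*Proof.* (i) The mean of $f(x+s\omega)$ over unit vectors $\omega$ is analytic in $s\in\mathbb R$. By Pizzetti's formula, its Taylor coefficients are multiples of $\Delta^nf(x)$, with constants depending only on $n$ and $d$. Since $\mathcal E$ is an algebra, this proves (i) for polynomial $F$. The general case follows by uniform approximation on compact sets.

(ii) By (i), the heat semigroup preserves the bounded pairs of $\mathcal E$. Apply this, with the Markov property, to sines and cosines of elements of $\mathcal E$. It follows that, for pairs $(f_i,f_i')\in\mathcal E$ and $(x,x')\in Z$, the processes $(f_i(x+B_t))_i$ and $(f_i'(x'+B_t))_i$ have the same law. In particular the function
$$\mathbb E\,e^{-\int_0^t\phi(x+B_s)ds}=\psi(x)\,P_t(1/\psi)(x)$$
agrees on $Z$ with its primed version.

Now $1/\psi\in L^1(\mu)$, so $P_t(1/\psi)\to\int\psi$ in $L^1(\mu)$ as $t\to\infty$. By interior parabolic estimates the convergence is locally uniform. This gives (ii).

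(iii) By (1), (ii) and the equality in law, $P_tf$ and $P_t'f'$ agree on $Z$. They are analytic in space, as solutions of parabolic equations with analytic coefficients (Friedman, 1958). Letting $t\to\infty$ gives $\mu(f)=\mu'(f')$. ∎

Take two copies of a reduced model, and let $Z$ be the set of pairs of points on a common leaf. Then $\mathcal E=\{(f,f):f\text{ basic}\}$. The hypotheses of Lemma 4 hold by Lemma 3(ii) and Appendix D. So $\psi$ is basic, and $P_t$ preserves bounded basic functions. By the Markov property, all joint moments of the processes $h_j(X_t)$ are then basic functions of the starting point.

Since $\psi=e^{-H}\psi\le Ce^{\Delta/2}\psi$, we have $\psi\to0$ at infinity. For small $\epsilon>0$, the function $(\psi-\epsilon)_+$ is therefore non-zero with compact support. By Lemma 4(i),
$$x\mapsto\int|x-y|^2\,(\psi(y)-\epsilon)_+\,dy$$
is basic. It has the form $c_1|x-o|^2+c_2$ with $c_1>0$. This proves Theorem 2. ∎

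We need one further consequence.

**Lemma 5.** *In a reduced model, $\inf_{v\in N_x}\phi(x+v)=\inf\phi$ for every $x\in O$.*

*Proof.* Let $a>\inf\phi$, and let $C$ be the closure of $\{\phi<a\}$. The distance from $x$ to $C$ is the infimum of the radii at which $(a-\phi)_+$ has a positive spherical mean. By Lemma 4(i) it is constant on leaves. If $y\in C$ is nearest to $x$, then $x$ minimises $|\cdot-y|$ on its leaf. So $y-x\in N_x$, and $\phi(y)\le a$. ∎

## Appendix F: Proof of Theorem 1

**Step 1: matching the normal spaces.** Let $\mathcal P$ be the smallest algebra of pairs which contains the $(h_j,h_j')$ and is closed under the operations (2), applied in each model. Its projections are $\mathcal A$ and $\mathcal A'$. By Theorem 3 its elements are linked.

Call $(x,x')\in O\times O'$ *matched* if $f(x)=f'(x')$ for all $(f,f')\in\mathcal P$. Every point of $\operatorname{supp}K\cap(O\times O')$ is matched. This set is non-empty because $T\ne0$.

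At a matched pair, closure under $\Gamma$ shows that $\nabla f(x)\mapsto\nabla f'(x')$ is a well-defined isometry $Q$ of $N_x$ onto $N'_{x'}$. Hence $r=r'$. By Lemma 2, for $v\in N_x$ and $(f,f')\in\mathcal P$,
$$f(x+v)=f'(x'+Qv),\qquad\phi(x+v)-\phi(x)=\phi'(x'+Qv)-\phi'(x').\tag{10}$$

**Step 2: the dimension.** Take infima over $v$ in (10) and use Lemma 5. At every matched pair,
$$\phi(x)-\phi'(x')=c:=\inf\phi-\inf\phi'.$$
By Lemma 1, $(\phi,\phi'+c)$ is linked. Subtracting it from $(H,H')$ shows that $(-\Delta/2,-\Delta/2-c)$ is linked. These operators are essentially self-adjoint on test functions, so $T$ intertwines their semigroups. By (5),
$$\langle\psi,e^{t\Delta/2}\psi\rangle=e^{ct}\langle\psi',e^{t\Delta/2}\psi'\rangle .$$
As $t\to\infty$, the two inner products are asymptotic to $(2\pi t)^{-d/2}(\int\psi)^2$ and $(2\pi t)^{-d'/2}(\int\psi')^2$. So $c=0$ and $d=d'$, which proves (a).

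If $r=d$, then (10) gives a rigid motion matching the $h_j$ and $\phi$. Since $\phi$ determines $A$, the models are congruent.

**Step 3: the intertwiner is locally a harmonic multiplier.** Fix $(x_0,x_0')\in\operatorname{supp}K\cap(O\times O')$. Choose pairs $(\rho_i,\rho_i')\in\mathcal P$, $i\le r$, with independent gradients there.

Let $\Sigma$ be the connected component of $x_0$ in its level set of $\rho$. The part of $\Sigma$ where the Gram determinant equals $\gamma(x_0)$ is open and closed, so it is all of $\Sigma$. Thus $\Sigma$ is a closed leaf, and it is compact by Theorem 2. It has a neighbourhood $G$ which $\rho$ fibres trivially over a ball $W\subset\mathbb R^r$, with compact connected fibres. Choose $G'$ in the same way, over the same ball.

Basic functions induce analytic functions on $W$. By (10), the two members of any pair in $\mathcal P$ induce the same function, and so do $\phi$ and $\phi'$. By Lemma 3(ii) the two Laplacians induce operators $\Delta_W$ and $\Delta_W'$ on $W$. These have the same second-order coefficients $\Gamma(\rho_i,\rho_j)$.

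For $f\in C_c^\infty(W)$, apply $T^*$ to the test function $1_{G'}\,f\circ\rho'$. The result lies in $\mathcal H$. The vectors (4) are basic by Theorem 2, so on $G$ the result is a function of $\rho$. By Lemma 1, the resulting map between functions on $W$ commutes with multiplications. It is therefore $f\mapsto\chi f$ for some $\chi\in L^2_{\rm loc}(W)$. This $\chi$ is not zero, because $(x_0,x_0')\in\operatorname{supp}K$.

Since $(\Delta,\Delta)$ is linked,
$$\Delta_W(\chi f)=\chi\,\Delta_W'f .$$
Taking $f$ locally equal to one shows that $\chi$, viewed on $G$, is harmonic. Pass to a smaller ball $W$ on which $\chi$ does not vanish. There
$$\Delta_W'f-\Delta_Wf=2\,\Gamma(\log|\chi|,f).\tag{11}$$

Suppose that $\chi$ is constant. Then $\Delta_W=\Delta_W'$, and Lemma 4 applies to
$$Z=\{(x,x')\in G\times G':\rho(x)=\rho'(x')\}.$$
It gives $\mu(f_n)=\mu'(f_n')$ for all the expressions $f_n$ of Section 3.1. So the minimal factors agree.

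**Step 4: a non-constant $\chi$ forces (3).** Let $\mathcal Q$ be the space of polynomials of degree at most two on $\mathbb R^r$. For $q\in\mathcal Q$ put $g=q\circ\rho$ and $g'=q\circ\rho'$. By Lemma 3(ii), $J_t$ and $J_t'$ are polynomials in $t$ with coefficients analytic on $W\times\mathcal Q$.

By Lemma 2, for small $t$ the functions $g_t,g_t'$ agree on $W$, as do the maps induced by $\Phi_t,\Phi_t'$. Integrating (6) with the help of (11) gives
$$\frac{J_t'}{J_t}=\Big\{\frac{\chi(x+tv)}{\chi(x)}\Big\}^2,\qquad v=\nabla g(x).\tag{12}$$

Suppose that $\chi$ is not constant. None of $\Gamma(\chi,g)$, $\det M$ and $\det M'$ vanishes identically on $W\times\mathcal Q$. For $\det M$, take $q$ to be a second-order Taylor polynomial of the function induced by $|x-o|^2$; the case of $\det M'$ is the same.

Choose a connected open set $\Omega\subset W\times\mathcal Q$ on which none of the three vanishes. We can also require that the distinct eigenvalues of $M\oplus M'$ are analytic on $\Omega$, with constant multiplicities in $M$ and in $M'$. On $\Omega$ the polynomials $J_t$ and $J_t'$ differ, and both have degree $d$. So some eigenvalue $\kappa\ne0$ has multiplicities $m>m'\ge0$. Let $\Pi$ be the corresponding eigenprojection of $M$.

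The number $-1/\kappa$ is a pole of the rational function (12), which depends only on $(x,v)$. Hence $\kappa$ is locally a smooth function of $(x,v)$. Scaling $q$ shows that it is homogeneous of degree one in $v$.

Let $\Pi_N$ be the projection onto $N_x$. Adding to $g$ a suitable quadratic form in $\rho-\rho(x)$ leaves $v$ fixed and changes $M(x)$ to $M(x)+\lambda\Pi_N$. This variation has two consequences.

- The eigenvalue does not move, so $0=m\,\partial_\lambda\kappa=\operatorname{tr}(\Pi\,\Pi_N)$. Thus the range of $\Pi$ is tangent to the leaf, throughout $\Omega$.
- By Euler's identity, the derivative of $y\mapsto\kappa(y,\nabla g(y))$ at $x$ in the direction $v$ changes by $\lambda\kappa$. So we may fix $q$ and $x$ with $\nabla\kappa(x)\ne0$.

Now pull back the equation $\Delta\chi=0$ by $\Phi_t$. With $R_t=(I+tM)^{-2}$ it reads $\operatorname{div}\{J_tR_t\nabla(\chi\circ\Phi_t)\}=0$. By (12), this is
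$$\operatorname{div}(R_t\xi_t)+(\xi_t+\nabla\log J_t)\cdot R_t\xi_t=0,\qquad\xi_t=\nabla\log|\chi|+\tfrac12\nabla\log(J_t'/J_t).\tag{13}$$
The identity is rational in $t$, so it holds for all $t$ away from its poles.

The field $\xi_t$ is normal to the leaves, so we may replace $R_t$ by $R_t(I-\Pi)$. This matrix is analytic near $(t_0,x)$, where $t_0=-1/\kappa(x)$, and is positive definite on $N_x$. Put $s=1+t\kappa$ and $\beta=(m'-m)/2\ne0$. Up to analytic terms,
$$\xi_t=\beta\,\frac{\nabla s}s,\qquad\nabla\log J_t=m\,\frac{\nabla s}s .$$
Multiply (13) by $s^2$ and let $t\to t_0$. This gives
$$\beta\,(\beta+m-1)\ \nabla s\cdot R_{t_0}(I-\Pi)\nabla s=0 .$$
Here $\nabla s=t_0\nabla\kappa$ is a non-zero vector of $N_x$. Hence $\beta+m=1$, that is, $m+m'=2$. So $m=2$ and $m'=0$.

Thus (3) holds on the open set of pairs $(x,v)$ that arise from $\Omega$. Together with Step 3, this proves (c) for $d\ge4$. For $d\le3$, part (c) will follow from (b).

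**Step 5: the case $r=d-1$.** The leaves are curves, so (3) is impossible and $\Delta_W=\Delta_W'$. Parametrise the two fibres over one point of $W$ by arc length. Along the first, take the frame formed by the unit tangent $e_0$ and the vectors $e_i=\nabla\rho_i$. Do the same along the second. The two frames have the same constant Gram matrix.

For $i\ge1$,
$$\dot e_i\cdot e_0=\Delta\rho_i-\operatorname{tr}(\Pi_N\nabla^2\rho_i).$$
The restriction of a Hessian to $N_x$ is given by the identity
$$2\nabla^2f(\nabla g_1,\nabla g_2)=\Gamma(g_1,\Gamma(f,g_2))+\Gamma(g_2,\Gamma(f,g_1))-\Gamma(f,\Gamma(g_1,g_2)).$$
So $\dot e_i\cdot e_0$ is constant and is the same in both models.

Next put $a_{ij}=\dot e_i\cdot e_j=\nabla^2\rho_i(e_0,\nabla\rho_j)$ for $i,j\ge1$. Both $\rho$ and $\rho'$ are Riemannian submersions from flat space onto $W$, for the metric with inverse $[\Gamma(\rho_i,\rho_j)]$. By the formula of O'Neill (1966), the unnormalised sectional curvature of $W$ on the projections of $\sum y_ie_i$ and $\sum z_ie_i$ is $3(y^\top az)^2$. So $W$ determines the matrix $a$ up to sign. By continuity $a$ is constant. After reversing the second curve if necessary, $a'=a$; this reversal does not affect $\dot e_i\cdot e_0$.

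The two frames therefore solve the same linear differential equation. A rigid motion $\iota$ carries the first curve and its frame to the second. By (10), $h_j'\circ\iota=h_j$ and $\phi'\circ\iota=\phi$ on the union of the affine normal spaces of the curve. This union contains an open set, so the identities hold everywhere and the models are congruent.

**Step 6: the case $d=3$, $r=1$.** This is the only case of (b) that remains. By Theorem 2 the leaves are open pieces of concentric spheres, so basic functions are radial. Each affine normal space is a line through the centre.

View $\phi$, $\psi$ and the $h_j$ as even functions of the signed distance $s$ along such a line. With a suitable orientation, (10) gives
$$\phi(s)=\phi'(s+a),\qquad h_j(s)=h_j'(s+a)$$
for some $a\in\mathbb R$.

If $a\ne0$, then $\phi$ is even about two different points, and so is periodic. But $y(s)=s\psi(s)$ is a non-zero solution of $\ddot y=2\phi y$ in $L^2(\mathbb R)$. By Floquet theory, an equation with a periodic coefficient has no such solution. Hence $a=0$, and the models are congruent. ∎
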